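\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\done{\hfill$\square$\bigskip}

\begin{document}
\begin{center}
{\LARGE\bf On the Comparison of Equilibrium Policies\\[2mm] under Non-Exponential Discounting}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
This paper asks whether a more patient investor consumes less in the finite horizon Merton problem without commitment. We compare the unique regular equilibria of two investors who differ only in their discount functions $h_1>h_2$. The first consumes no more than the second, in every market and for all regular, possibly date-dependent utilities, if and only if her largest discount rate is at most the smallest discount rate of the second. If she is present biased, this condition remains necessary when we allow only date-independent utilities, or alternatively only one market. When both discount rates are nonincreasing, we find the exact worst-case size of the reversal over all markets and date-dependent utilities. It does not vanish as $h_2$ approaches a non-exponential $h_1$. For CRRA preferences and nonincreasing discount rates, patience always lowers consumption if and only if relative risk aversion is at most one.

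\bigskip
\noindent{\bf Key words:} Merton problem, Equilibrium policies, Non-exponential discounting, Comparative statics

\medskip
\noindent{\bf JEL classification:} G11, D15\\
{\bf Mathematics Subject Classification (2020):} 91G10, 93E20, 35K55

\section{Introduction}

This paper studies how equilibrium consumption in the Merton problem depends on the discount function. An investor who can commit to a plan consumes less today if she gives more weight to every future date. Without commitment, a change in discounting also changes what her future selves do with her savings. Ekeland and Pirvu \cite{EP} characterized equilibrium policies by an integral equation and proved that it has a solution for CRRA preferences. They left for further research the comparison of the policies generated by different discount functions. We take up that question, for general utilities as well as for CRRA preferences.

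\medskip
{\bf Existing Research}
Equilibrium policies in continuous time were introduced in \cite{EL} and applied to the Merton problem in \cite{EP0,EP}; see \cite{BKM} for the general framework. Policies for particular utilities and discount functions are compared, explicitly or numerically, in \cite{MN,EMP}. The idea that the agent acts as if she used an average of her discount rates goes back to Barro \cite{Ba}. In the Merton problem this average is the utility weighted discount rate of Mbodji and Pirvu \cite{MP}, which Mbodji \cite{Mb} used to construct equilibria for general utilities. L\"u, Ma and Wang \cite{LMW} proved global well-posedness, including continuous dependence on the data, for uniformly elliptic equilibrium equations with bounded data. These results do not say in which direction the policy moves when the discount function changes.

Quah and Strulovici \cite{QS} give comparative statics in the discount function for optimal decisions. Without commitment, it is known from discrete time models that anticipating one's own lack of self-control can lead to earlier effort or to extra saving \cite{OR,DK,ST}. Our examples exploit this effect. We know of no earlier exact description of the pairs of discount functions whose equilibrium consumption policies are ordered.

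\medskip
{\bf Our Contributions}
Let $h_1>h_2$ on $(0,T]$, and let $\rho_i=-h_i'/h_i$ be the discount rates. All statements concern regular utilities and the unique regular equilibrium, as defined in Sections 2 and 3.

Our central result is that investor 1 consumes no more than investor 2, in all markets and for all date-dependent utilities, exactly when
$$\max_{[0,T]}\rho_1\le\min_{[0,T]}\rho_2 .$$
In other words, the two investors can be ranked only if an exponential discounter fits between them. If $\rho_1$ is largest at $0$, the condition is already necessary for the date-independent utilities of \cite{EP}, with the market allowed to vary. It is also necessary in any one market, with date-dependent utilities allowed.

We then measure the failure. If both rates are nonincreasing, the supremum, over markets and date-dependent utilities, of the ratio of investor 2's marginal utility to investor 1's at equal wealth is
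$$\exp\int_0^T(\rho_1(0)-\rho_2(s))^+\,ds .$$

Finally we treat the CRRA equation of \cite{EP} with nonincreasing discount rates. Patience lowers consumption if relative risk aversion is at most one. For every larger risk aversion, in every market and for every horizon, this fails for a pair of generalized hyperbolic discount functions with $\rho_1<\rho_2$.

The general results rest on one observation. In the variable $\log v_x$, the contributions of the various future dates to the marginal value of wealth are densities transported by a common velocity, which is a weighted mean of their discount rates. A light density placed inside a heavy one is therefore carried along by it, much as in sticky particle dynamics \cite{BG}. We arrange that the same light density meets different carriers for the two investors.

\medskip
{\bf Organization of the paper}
Section 2 sets up the model and the comparison problem. Section 3 states the results for general utilities, followed by the two lemmas behind the constructions. Section 4 deals with CRRA preferences. All proofs are collected in the Appendix.

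\section{The problem formulation}

\subsection{The model description}
A \emph{market} consists of a bank account with interest rate $r>0$ and a stock with price
$$dS(t)=S(t)[(r+\mu)\,dt+\sigma\,dW(t)],\qquad \mu,\sigma>0,$$
where the Brownian motion $W$ generates the filtration. The horizon $T<\infty$ is fixed. We write
$$\theta\triangleq\mu/\sigma,\qquad \nu\triangleq\theta^2/2,\qquad \tau\triangleq T-t .$$

\subsection{Investment-consumption policies and wealth processes}
A policy gives the amount $\Pi(t,x)$ held in the stock and the consumption flow $C(t,x)$ at date $t$ and wealth $x$. The wealth process satisfies
\begin{equation}\label{wealth}
dX=[rX+\mu\Pi(t,X)-C(t,X)]\,dt+\sigma\Pi(t,X)\,dW .
\end{equation}

\subsection{Utility Function}
Consumption at date $t$ has utility $U(t,c)$ and final wealth has utility $\hat U(x)$. Primes on $U$ denote derivatives in $c$, and $I(t,\cdot)$, $\hat I$ are the inverses of $U'(t,\cdot)$, $\hat U'$.

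\begin{definition}
The pair $(U,\hat U)$ is regular if each of the two functions is strictly increasing, strictly concave and three times differentiable on $(0,\infty)$, is jointly continuous together with these derivatives, has relative risk aversion $-cU''/U'$ between two positive constants, and has bounded relative prudence $-cU'''/U''$. An economy is a market together with a regular pair.
\end{definition}

\subsection{Discount Function}
A discount function is a positive $h\in C^1([0,T])$ with $h(0)=1$. We set $R\triangleq-\log h$ and $\rho\triangleq R'$. The investor is \emph{present biased} if $\rho(s)\le\rho(0)$ for all $s$. She has \emph{decreasing impatience} if $\rho$ is nonincreasing. Both properties hold for the generalized hyperbolic functions $(1+s/a)^{-L}$, with $a,L>0$, and for mixtures of exponentials.

\subsection{The objective}
Two investors live in the same economy and have discount functions $h_1$ and $h_2$. We want to know when their equilibrium consumption policies satisfy
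\begin{equation}\label{order}
C_1(t,x)\le C_2(t,x)\qquad\text{for all }t\in[0,T],\ x>0 .
\end{equation}
With commitment the answer is simple. The optimal plan made at $t$ consumes $I(t+s,yH_s/h(s))$ at date $t+s$, where $H$ is the state price density seen from $t$ and $y$ is fixed by the budget. Final wealth has the same form. Raising $h$ raises $y$, so $h_1\ge h_2$ is enough to order consumption at $t$.

\section{The Main Result}

\subsection{The equilibrium policies and the value function}
Following \cite{EP}, the value function solves the integral equation
\begin{equation}\label{IE}
v(t,x)=\E\left[\int_t^Th(t'-t)\,U\big(t',C(t',X^{t,x}(t'))\big)\,dt'+h(T-t)\,\hat U(X^{t,x}(T))\right],
\end{equation}
where $X^{t,x}$ solves \eqref{wealth} with
\begin{equation}\label{feedback}
\Pi=-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad C=I(t,v_x).
\end{equation}
The verification theorems of \cite{EP,BKM} link this equation to the game between successive selves. We use only the equation.

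\begin{definition}
A solution $v$ of \eqref{IE}, continuous up to $T$ and $C^{1,2}$ before $T$, is regular if $v_{xx}<0$, the map $v_x(t,\cdot)$ is onto $(0,\infty)$, the ratio $\Pi/x$ is bounded, and $Z\triangleq\log v_x(t,X)-r(T-t)$ satisfies an Euler equation
\begin{equation}\label{euler}
dZ=(Q(T-t,Z)-\nu)\,dt-\theta\,dW
\end{equation}
with $Q(\tau,z)$ bounded, continuous and Lipschitz in $z$. The policy \eqref{feedback} is then called a regular equilibrium.
\end{definition}

We label payoffs by the time $s$ that remains when they are received. For $0<s\le T$ let
$$g(s,z)\triangleq e^{rs}I(T-s,e^{z+rs}),\qquad u(s,z)\triangleq U\big(T-s,I(T-s,e^{z+rs})\big).$$
For $s=0$ use $\hat I$ and $\hat U$ in these formulas. Put
$$q\triangleq-u_z=-e^zg_z>0,\qquad \Lambda(ds)\triangleq\delta_0(ds)+ds .$$
Let $P_\tau$ be the Gaussian semigroup generated by $\mathcal L\triangleq\nu(\partial_{zz}-\partial_z)$. Omitting the variable $z$, consider the system
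\begin{gather}
m(\tau,s)=P_{\tau-s}\,q(s)+\int_s^\tau\partial_zP_{\tau-\eta}\big[Q(\eta)\,m(\eta,s)\big]\,d\eta,\label{mild}\\
M(\tau)=\int_{[0,\tau]}h(\tau-s)\,m(\tau,s)\,\Lambda(ds),\qquad
Q(\tau)M(\tau)=\int_{[0,\tau]}(\rho h)(\tau-s)\,m(\tau,s)\,\Lambda(ds),\label{Q}
\end{gather}
and define
\begin{equation}\label{xi}
\xi(\tau,z)\triangleq\int_z^\infty e^{-\zeta}M(\tau,\zeta)\,d\zeta .
\end{equation}
Equation \eqref{mild} is the integral form of $m_\tau=\mathcal Lm+(Qm)_z$. This is the forward equation of the diffusion
\begin{equation}\label{particle}
d\zeta=(\nu-Q(\tau,\zeta))\,d\tau+\theta\,dW .
\end{equation}

\begin{lemma}\label{exist}
For every economy and discount function there is exactly one regular equilibrium. Its function $Q$ solves \eqref{mild}--\eqref{Q} with $m>0$. The map $\xi(\tau,\cdot)$ is a decreasing bijection from $\R$ to $(0,\infty)$, and
\begin{equation}\label{inverse}
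U'(t,C(t,x))=e^{z+r\tau}\quad\Longleftrightarrow\quad e^{r\tau}x=\xi(\tau,z).
\end{equation}
\end{lemma}

The proof is in Appendix A. The function $Q$ is the utility weighted discount rate, and the lemma is essentially the construction of \cite{Mb}. We prove it because we need date-dependent utilities and a separate $\hat U$.

From now on $C_i,Q_i,M_i,\xi_i$ belong to the regular equilibrium of investor $i$. By \eqref{inverse}, the ordering \eqref{order} is equivalent to $\xi_1\ge\xi_2$.

\subsection{The comparison of two discount functions}
Let
$$D(\tau)\triangleq\int_0^\tau\Big(\max_{[0,s]}\rho_1-\min_{[0,s]}\rho_2\Big)^+ds .$$
Since $Q$ is an average of discount rates, there is an elementary bound.

\begin{lemma}\label{bound}
For any two discount functions and in every economy,
$$U'(t,C_2(t,x))\le e^{D(T-t)}\,U'(t,C_1(t,x)).$$
\end{lemma}

The proof is in Appendix B. This bound ignores everything about $h_1$ and $h_2$ except their extreme rates. Our two main theorems show that it nevertheless gives the exact answer.

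\begin{theorem}\label{main}
Let $h_1>h_2$ on $(0,T]$. The following are equivalent.
\begin{itemize}
\item[(i)] $\max_{[0,T]}\rho_1\le\min_{[0,T]}\rho_2$.
\item[(ii)] The ordering \eqref{order} holds in every economy.
\end{itemize}
If investor 1 is present biased, they are also equivalent to each of the following.
\begin{itemize}
\item[(iii)] The ordering \eqref{order} holds in every economy in which $U$ does not depend on $t$.
\item[(iv)] There is a market in which \eqref{order} holds for every regular pair $(U,\hat U)$.
\end{itemize}
\end{theorem}

The proof is in Appendix E.

\begin{theorem}\label{sharp}
Let $h_1>h_2$ on $(0,T]$, and let both investors have decreasing impatience. Then
$$\sup\frac{U'(t,C_2(t,x))}{U'(t,C_1(t,x))}=e^{D(T)}=\exp\int_0^T(\rho_1(0)-\rho_2(s))^+\,ds,$$
where the supremum is over all economies, all $t\in[0,T]$ and all $x>0$.
\end{theorem}

The proof is in Appendix F.

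\begin{remark}\rm
Take $h_2(s)=e^{-\varepsilon s}h_1(s)$ with $\varepsilon>0$. Raising all discount rates by $\varepsilon$ raises consumption in every economy if and only if $\varepsilon\ge\max\rho_1-\min\rho_1$. Only exponential discounting has this property for every $\varepsilon$. Under decreasing impatience, the supremum in Theorem \ref{sharp} tends to $e^{\rho_1(0)T}h_1(T)$ as $\varepsilon\downarrow0$. This limit exceeds $1$ unless $h_1$ is exponential, although the policies coincide at $\varepsilon=0$.
\end{remark}

\begin{remark}\rm
A deterministic example with zero interest shows the mechanism. At date $T-s$ an investor divides her wealth between consumption $c$ and a bequest $b$, maximizing $\log c+h(s)A\log\min(b,A)$ with $A$ large. She leaves the full bequest $A$ when her wealth is at least $A+1/h(s)$. Take wealth just below $A+1/h_2(s)$, and consider one more dollar saved a time $\delta$ earlier. Investor 1 knows that it will be consumed, and values it at about $h_1(\delta)h_2(s)$. Investor 2 knows that it will go almost entirely to the bequest, and values it at about $h_2(s+\delta)$. For small $\delta$, the less patient investor values saving more as soon as $\rho_2(s)<\rho_1(0)$.
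\end{remark}

\begin{remark}\rm
The examples for (ii) and for Theorem \ref{sharp} have date-dependent utilities and a small Sharpe ratio $\theta$. Those for (iii) have a small $\theta$ and a large $r$. We do not claim that (i) is necessary when the market is fixed and, at the same time, $U$ does not depend on $t$.
\end{remark}

\subsection{The case of finitely many payoff dates}
The examples are first built in a limiting model. Fix $\nu>0$ and $\kappa\ge1$, and let $E\triangleq L^1(\R,e^{-\kappa|z|}dz)$. \emph{Lumped data} are dates $0\le s_0<\dots<s_n<T$ and nonnegative functions $q_0,\dots,q_n\in E$.

The \emph{lumped system} is \eqref{mild}--\eqref{Q} with $\Lambda=\sum_j\delta_{s_j}$ and $q(s_j)=q_j$, and with $Q=0$ where $M=0$. We write $m_j(\tau)=m(\tau,s_j)$, and put $m_j(\tau)=0$ for $\tau<s_j$.

A sequence of economies with the given $\nu$ \emph{approximates} the data if there are disjoint intervals $S^N_j\subset[0,T]$, shrinking to $\{s_j\}$, such that in $E$
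$$\int_{S_j^N}q^N(s)\,\Lambda(ds)\to q_j,\qquad \int_{[0,T]\setminus\bigcup_jS_j^N}q^N(s)\,\Lambda(ds)\to0 .$$
Here $\Lambda=\delta_0+ds$, and the interest rate may depend on $N$. This notion does not involve $h$.

\begin{lemma}\label{approx}
The lumped system has a unique nonnegative solution that is bounded in $E$. An approximating sequence exists in every market with the given $\nu$. Along any approximating sequence, $M^N(\tau)\to M(\tau)$ and $(Q^NM^N)(\tau)\to(QM)(\tau)$ in $E$, boundedly, for every $\tau\notin\{s_0,\dots,s_n\}$. If $\kappa=1$, then also $\xi^N(\tau,z)\to\xi(\tau,z)$ for these $\tau$ and all $z$.
\end{lemma}

The proof is in Appendix C.

Next let $J_0,\dots,J_n$ be compact intervals of positive length. Let $\chi_j\ge0$ be smooth and positive exactly on the interior of $J_j$. Take distinct nonnegative integers $d_j$ and set
\begin{equation}\label{lumps}
\varepsilon_j\triangleq\nu^{3d_j},\qquad q_j\triangleq\varepsilon_j\chi_j,\qquad x_j\triangleq\int e^{-z}q_j(z)\,dz .
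\end{equation}
Lump $j$ is \emph{heavier} than lump $k$ if $d_j<d_k$. Put $s_{n+1}=T$.

\begin{definition}
A clean motion for $h$ consists of translates $J_j(\tau)$ of $J_j$, continuous in $\tau\in[s_j,T]$ with $J_j(s_j)=J_j$, and of a partition of $\{0,\dots,l\}$ into groups for each closed period $[s_l,s_{l+1}]$. The heaviest member of a group is its leader and the others are followers. Throughout each period we require:
\begin{itemize}
\item[(a)] the interval of a leader $j$ contains those of its followers in its interior, and all of them move with velocity $-\rho(\tau-s_j)$;
\item[(b)] the intervals of different leaders are disjoint;
\item[(c)] each group is contained in a group of the next period, if there is one.
\end{itemize}
\end{definition}

A quantity is \emph{negligible} if it is $O(\nu^N)$ for every $N$ as $\nu\downarrow0$.

\begin{lemma}\label{carry}
Suppose that the data \eqref{lumps} have a clean motion for $h$, and that $z$ lies in none of the intervals $J_j(T)$. Then, up to a negligible error,
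$$\xi(T,z)=\sum_{j:\ J_j(T)\subset(z,\infty)}x_j .$$
\end{lemma}

The proof is in Appendix D. The error is smaller than even the lightest $x_j$, and the examples depend on this.

\section{CRRA Preferences}

Let $U(t,x)=\hat U(x)=x^p/p$ with $p<1$, where $p=0$ stands for the logarithm. A translation in $z$ multiplies all the functions $q(s)$ by the same constant. By uniqueness, $Q$ does not depend on $z$. Hence $\Pi=\mu x/(\sigma^2(1-p))$ and $C=c(\tau)x$. Put
$$K\triangleq p\Big(r+\frac{\nu}{1-p}\Big),\qquad k(s)\triangleq h(s)e^{Ks},\qquad \lambda\triangleq c^{\,p-1}.$$
Then \eqref{IE} becomes the one dimensional equation of \cite{EP}, written here in remaining time:
\begin{equation}\label{crra}
\lambda(\tau)=\int_0^\tau k(\tau-s)\,c(s)^pe^{-p\int_s^\tau c}\,ds+k(\tau)\,e^{-p\int_0^\tau c}.
\end{equation}
This also holds for $p=0$, where $q=m=1$.

\begin{theorem}\label{power}
\begin{itemize}
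\item[(a)] Let $0\le p<1$, and let investor 1 have decreasing impatience. If $h_1\ge h_2$, then $c_1\le c_2$ in every market. For $0<p<1$ the converse holds as well.
\item[(b)] Let $p<0$. If $h_1\ge h_2$, then $\int_0^\tau c_1\le\int_0^\tau c_2$ for all $\tau$. Thus, from equal wealth, investor 1 leaves at least as much final wealth as investor 2.
\item[(c)] Let $p<0$. In every market and for every $T$ there are $a_1>a_2>0$ and $L>1$ such that the discount functions $h_i(s)=(1+s/a_i)^{-L}$, whose rates satisfy $\rho_1<\rho_2$, give $c_1>c_2$ on some interval of dates.
\end{itemize}
\end{theorem}

The proof is in Appendix G.

\begin{remark}\rm
Under decreasing impatience, later selves consume too much from the viewpoint of earlier ones. More overconsumption lowers $v=\lambda x^p/p$. For $p>0$ this lowers the marginal value of wealth, which reinforces impatience. For $p<0$ it raises the marginal value of wealth, and part (c) shows that this effect can dominate.
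\end{remark}

\section{Appendix}

Throughout, $\bar\rho$ bounds the absolute values of the discount rates involved. The letter $B$ denotes constants that may change from line to line. We use Gronwall's inequality also with the kernel $(\tau-\eta)^{-1/2}$, as in \cite[Lemma 7.1.1]{He}.

\bigskip
\noindent{\bf A Proof of Lemma \ref{exist}}

\emph{Step 1: the fixed point.} Regularity implies that $\partial_z\log q=2-U'U'''/(U'')^2$ is bounded, and that $g,u,q$ grow at most exponentially in $z$. Let $\|f\|_s\triangleq\sup_z|f(z)|/q(s,z)$. Uniformly in $s$,
\begin{equation}\label{heat}
\|P_\tau f\|_s\le B\|f\|_s,\qquad \|\partial_zP_\tau f\|_s\le B\tau^{-1/2}\|f\|_s,
\end{equation}
and $\|P_\tau q(s)-q(s)\|_s\to0$ as $\tau\downarrow0$.

For bounded $Q$, equation \eqref{mild} therefore has a unique solution with $\|m(\tau,s)\|_s\le B$. Moreover there is $\delta>0$, depending on $Q$ only through its bound, such that the solution started from $q(s)$ at any time stays above $q(s)/2$ for a time $\delta$. The equation preserves order, being the forward equation of \eqref{particle}. Iterating gives
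\begin{equation}\label{twosided}
q(s)/B\le m(\tau,s)\le Bq(s).
\end{equation}

Let $\Gamma Q$ be the weighted average of $\rho$ that \eqref{Q} assigns to this $m$. Then $\Gamma$ maps the set of continuous functions bounded by $\bar\rho$ into itself. By \eqref{heat}, \eqref{twosided} and Gronwall's inequality,
$$\|(\Gamma Q-\Gamma\tilde Q)(\tau)\|_\infty\le B\sup_{s\le\tau}\|(m-\tilde m)(\tau,s)\|_s\le B\int_0^\tau\frac{\|(Q-\tilde Q)(\eta)\|_\infty}{\sqrt{\tau-\eta}}\,d\eta .$$
So $\Gamma$ is a contraction for the norm $\sup_\tau e^{-\beta\tau}\|Q(\tau)\|_\infty$ with $\beta$ large, and it has a unique fixed point.

Translating all the $q(s)$ by $|\varepsilon|\le1$ translates the fixed point. It also changes $q(s)$ by $O(\varepsilon)$ in $\|\cdot\|_s$. The same estimate, with this additional term, shows that $Q$ is Lipschitz in $z$ and that $|m_z|\le Bq$.

\emph{Step 2: the first order condition.} Let $Q$ be any bounded continuous function that is Lipschitz in $z$. Start \eqref{euler} from $z$ when the remaining time is $\tau$, and let $Z_s$ be its value when the remaining time is $s$. Let $\E^*$ be the risk neutral expectation, under which the drift of $Z$ is $Q+\nu$. Define
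\begin{equation}\label{FK}
V(\tau,z)\triangleq\int_{[0,\tau]}h(\tau-s)\,\E\,u(s,Z_s)\,\Lambda(ds),\qquad
\tilde\xi(\tau,z)\triangleq\E^*\int_{[0,\tau]}g(s,Z_s)\,\Lambda(ds).
\end{equation}
By the Feynman--Kac formula, $f=\E\,u(s,Z_s)$ and $\tilde\xi$ are classical solutions of
\begin{equation}\label{xipde}
f_\tau=\mathcal Lf+Qf_z,\qquad \tilde\xi_\tau=\nu(\tilde\xi_{zz}+\tilde\xi_z)+Q\tilde\xi_z+g .
\end{equation}
Hence $-f_z=m$ and $-V_z=M$. The functions $M$ and $\tilde M\triangleq-e^z\tilde\xi_z$ both start from $q(0)$, and they solve the integral forms of
\begin{equation}\label{Mpde}
M_\tau=\mathcal LM+(QM)_z-(\Gamma Q)M+q,\qquad \tilde M_\tau=\mathcal L\tilde M+(Q\tilde M)_z-Q\tilde M+q .
\end{equation}
Solutions of exponential growth are unique, and $M>0$. Therefore
\begin{equation}\label{foc}
V_z=e^z\tilde\xi_z\quad\Longleftrightarrow\quad Q=\Gamma Q .
\end{equation}

\emph{Step 3: existence.} Let $Q$ be the fixed point. By \eqref{FK}, $\tilde\xi$ tends to $0$ as $z\to+\infty$ and to $\infty$ as $z\to-\infty$. By \eqref{foc}, $\tilde\xi=\xi$. Define $v$ by $v(t,e^{-r\tau}\xi(\tau,z))=V(\tau,z)$. Then
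$$v_x=e^{z+r\tau},\qquad v_{xx}=e^{r\tau}v_x/\xi_z<0 .$$
Thus \eqref{feedback} reads $e^{r\tau}\sigma\Pi=-\theta\xi_z$ and $e^{r\tau}C=g$. It\^o's formula and \eqref{xipde} give
$$d\xi(T-t,Z)=-(g+\theta^2\xi_z)\,dt-\theta\xi_z\,dW .$$
So $X=e^{-r\tau}\xi(\tau,Z)$ solves \eqref{wealth}, and \eqref{IE} is the definition of $V$. The ratio $e^{-z}q/g$ is the reciprocal of relative risk aversion. Together with \eqref{twosided}, this shows that $\xi_z/\xi$ is bounded, and hence so is $\Pi/x$.

\emph{Step 4: uniqueness.} Let $v$ be any regular solution, with its function $Q$. Since $\Pi/x$ is bounded, wealth equals the risk neutral value of future consumption and final wealth. So $e^{r\tau}x=\tilde\xi(\tau,z)$ when $v_x=e^{z+r\tau}$. Also $v=V$ by \eqref{IE}. Differentiating in $z$ gives $V_z=e^z\tilde\xi_z$. By \eqref{foc}, $Q$ is the fixed point. \done

\noindent{\bf B Proof of Lemma \ref{bound}}

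By \eqref{Q}, $Q_1(s,\cdot)\le\max_{[0,s]}\rho_1$ and $Q_2(s,\cdot)\ge\min_{[0,s]}\rho_2$. In \eqref{FK}, start $Z^1$ from $z$ and $Z^2$ from $z+D(\tau)$, with the same Brownian motion. Then $Z^2_s\ge Z^1_s$ for all $s\le\tau$. Since $g$ decreases in $z$,
$$\xi_2(\tau,z+D(\tau))\le\xi_1(\tau,z).$$
The claim follows from \eqref{inverse}. \done

\noindent{\bf C Proof of Lemma \ref{approx}}

The bounds \eqref{heat} hold in $E$, and $P_\tau$ is continuous in operator norm for $\tau>0$. For $\mathbf m\in[0,\infty)^{n+1}$ let
$$F_j(\tau,\mathbf m)\triangleq m_j\,\frac{\sum_k(\rho h)((\tau-s_k)^+)\,m_k}{\sum_kh((\tau-s_k)^+)\,m_k},\qquad F_j(\tau,0)\triangleq0 .$$
Its derivatives in $\mathbf m$ are bounded, so it is Lipschitz. Extend it to $\R^{n+1}$ by taking positive parts. The lumped system is
\begin{equation}\label{lumped}
m_j(\tau)=1_{\{\tau\ge s_j\}}P_{\tau-s_j}q_j+\int_0^\tau\partial_zP_{\tau-\eta}F_j(\eta,\mathbf m(\eta))\,d\eta .
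\end{equation}
Picard iteration gives a unique solution bounded in $E$.

To construct an approximating sequence, let $\chi$ be a smooth probability density supported in $(0,1)$. Choose smooth compactly supported $q_j^N\ge0$ that converge to $q_j$ in $E$, and set
$$q^N(s,z)=\frac1N+\sum_jN\chi(N(s-s_j))\,q_j^N(z).$$
The formula $g(s,z)=\int_z^\infty e^{-\zeta}q^N(s,\zeta)\,d\zeta$ defines utilities for any $r$. They are regular, because $q^N$ is smooth, lies between positive constants and has a bounded $z$-derivative.

Now take any approximating sequence. Let $m_j^N(\tau)$ be the $\Lambda$-integral of $m^N(\tau,s)$ over $S_j^N\cap[0,\tau]$. Let $m_*^N(\tau)$ be its integral over the rest of $[0,\tau]$. Integrating \eqref{mild} gives
$$m_j^N(\tau)=\int_{S_j^N\cap[0,\tau]}P_{\tau-s}\,q^N(s)\,\Lambda(ds)+\int_0^\tau\partial_zP_{\tau-\eta}[Q^Nm_j^N](\eta)\,d\eta,$$
and likewise for $m_*^N$. Since $|Q^N|\le\bar\rho$, the $m_j^N$ are bounded in $E$, and $m_*^N\to0$ uniformly in $\tau$. The first term on the right converges boundedly to the first term of \eqref{lumped} for $\tau\ne s_j$. By \eqref{Q} and the uniform continuity of $h$ and $\rho h$,
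$$|Q^Nm_j^N-F_j(\tau,\mathbf m^N)|\le Bm_*^N+o(1)\sum_km_k^N .$$
Hence $e_N(\tau)\triangleq\sum_j\|(m_j^N-m_j)(\tau)\|_E$ satisfies
$$e_N(\tau)\le\delta_N(\tau)+B\int_0^\tau(\tau-\eta)^{-1/2}e_N(\eta)\,d\eta,$$
where $\delta_N$ is bounded and tends to $0$ off the dates $s_j$. Gronwall's inequality and dominated convergence give $e_N\to0$ off these dates. In particular $m_j\ge0$. The remaining statements follow from \eqref{Q} and \eqref{xi}. \done

\noindent{\bf D Proof of Lemma \ref{carry}}

In this proof $\nu\le1$, constants do not depend on $\nu$, and negligible bounds are uniform in time. After normalization, $m_j(\tau)$ is the density of a process $\zeta_j(\tau)$ solving \eqref{particle}. We use two facts.

First, for each fixed $\beta>0$ the event $\sup_{[0,T]}|\theta W|>\beta$ has negligible probability. Second,
\begin{equation}\label{sup}
\|m_j(\tau)\|_\infty\le B\nu^{-1}\varepsilon_j .
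\end{equation}
To see this, rescale space and time by $\nu$. The equation then has unit diffusion coefficient and a bounded drift. By the Gaussian upper bound on its fundamental solution \cite{Ar}, the evolution is bounded on $L^\infty$ for times at most one, and from $L^1$ to $L^\infty$ at time one. Since mass is conserved, \eqref{sup} follows.

We claim:
\begin{equation}\label{claim}
\text{\emph{each $m_j(\tau)$ has negligible mass outside any fixed neighborhood of $J_j(\tau)$.}}
\end{equation}
Choose $d>0$ smaller than all distances between leaders, and smaller than all distances from a follower to the complement of its leader. Choose $\delta>0$ with $(2\bar\rho+1)\delta\le d/4$.

A lump satisfies \eqref{claim} at its own date. Suppose that \eqref{claim} holds up to $\tau_0\in[s_l,s_{l+1})$. We extend it up to $\tau_1=\min(\tau_0+\delta,s_{l+1})$; finitely many such steps prove it. Because the drift is bounded, we already know that up to $\tau_1$
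\begin{equation}\label{crude}
\text{each $m_j(\tau)$ has negligible mass outside the $d/3$-neighborhood of $J_j(\tau)$.}
\end{equation}

\emph{Leaders.} Let $j$ be a leader in the current period. By (c), it has been a leader since $s_j$. For $s_j\le\tau\le\tau_1$ put $G\triangleq(Q-\rho(\tau-s_j))m_j$. From \eqref{Q},
\begin{equation}\label{dev}
|Q-\rho(\tau-s_j)|\le B\,\frac{\sum_{k\ne j}m_k}{\sum_km_k},\qquad |G|\le B\sum_{k\ne j}\min(m_j,m_k).
\end{equation}
By \eqref{crude}, the terms from other groups are negligible in $L^1$. So are the parts of the followers that lie outside $J_j(\tau)$. In view of \eqref{sup}, for almost every $\tau$ we can write $G=G^{(1)}+G^{(2)}$, where
$$\operatorname{supp}G^{(1)}\subset J_j(\tau),\qquad |G^{(1)}|\le B\nu^2\varepsilon_j,\qquad \|G^{(2)}\|_{L^1}\text{ is negligible}.$$
In the frame that moves with $J_j(\tau)$,
$$m_j(\tau)=\varepsilon_jP_{\tau-s_j}\chi_j+\int_{s_j}^\tau\partial_zP_{\tau-\eta}\big(G^{(1)}+G^{(2)}\big)(\eta)\,d\eta .$$
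For $0<\eta\le T$, the kernel of $\partial_zP_\eta$ has $L^1$ norm at most $B(\nu\eta)^{-1/2}$. Its mass outside any fixed neighborhood of $0$ is negligible. This proves \eqref{claim} for $j$. It also shows that, in this frame, $m_j$ equals $\varepsilon_j(\chi_j+o(1))$, uniformly, plus a term that is negligible in $L^1$.

\emph{Followers.} Let $J^\circ(\tau)$ be the set of points of the leader's interval $J_j(\tau)$ at distance at least $d/3$ from its ends. By Chebyshev's inequality, outside a subset of $J^\circ(\tau)$ of negligible length we have
$$m_j\ge\varepsilon_j/B,\qquad m_k\le B\nu^2\varepsilon_j\quad(k\ne j).$$
Here we used \eqref{sup} for followers and \eqref{crude} for other groups. At such points \eqref{dev} gives $|Q-\rho(\tau-s_j)|\le B\nu^2$.

Let $k$ be a follower of $j$. By \eqref{crude} and \eqref{sup}, the probability that $\zeta_k(\tau)$ is not such a point is negligible. Hence
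$$\E\int_{\tau_0}^{\tau_1}\Big(|Q(\tau,\zeta_k(\tau))-\rho(\tau-s_j)|-B\nu^2\Big)^+d\tau$$
is negligible. By Markov's inequality and the first fact, the displacement of $\zeta_k$ differs from that of $J_k$ by more than any fixed amount only with negligible probability. This proves \eqref{claim} for $k$.

\emph{Wealth.} The computation that led to \eqref{Mpde} shows that, between the dates, $\omega\triangleq e^{-z}M$ solves the conservation law
$$\omega_\tau=\nu(\omega_{zz}+\omega_z)+(Q\omega)_z .$$
At $s_j$ it jumps by $e^{-z}q_j$. Test this equation against a smooth cutoff that moves with a leader, equals $1$ near its interval, and is supported within distance $d/2$ of it. By \eqref{claim}, the $\omega$-mass near that leader changes negligibly during a period. By (c) and induction over the periods, this mass is the sum of the $x_k$ over the leader's group, up to a negligible error. The lemma now follows from \eqref{xi} and \eqref{claim}. \done

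\noindent{\bf E Proof of Theorem \ref{main}}

If (i) holds, then $D=0$. Lemma \ref{bound} gives (ii), and hence (iii) and (iv). We now assume that (i) fails.

\medskip
\emph{1. Failure of (ii).} There are distinct dates $s_a,s_b\in(0,T)$ with $\rho_1(T-s_a)>\rho_2(T-s_b)$. For $i=1,2$ put
$$a_i(\tau)=z_a-R_i(\tau-s_a),\qquad b_i(\tau)=z_b-R_i(\tau-s_b).$$
Since $h_1>h_2$, we have $a_2<a_1$ after $s_a$ and $b_2<b_1$ after $s_b$.

Let $s^*=\max(s_a,s_b)$ and $\Delta=b_2-a_1$ on $[s^*,T]$. Choose $z_a,z_b$ so that $\min\Delta=0$. Since $\Delta'(T)>0$, we have $\Delta(T)>0$. Let $z$ be the midpoint of $a_1(T)$ and $b_2(T)$. Below, heavy lumps have half-width $w$, the light lump has half-width $w/2$, and $w$ is small.

\emph{Case $\Delta(s^*)>0$.} Then $a_i<b_i$ on $[s^*,T]$ for both $i$. Place heavy lumps centered at $z_a$ and $z_b$, at the dates $s_a$ and $s_b$. At a date where $\Delta=0$, place a light lump centered at the common value of $a_1$ and $b_2$. Both investors have clean motions. The light lump follows $a_1$ for investor 1 and $b_2$ for investor 2.

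\emph{Case $\Delta(s^*)=0$ and $s^*=s_a$.} Place a heavy lump at $(s_b,z_b)$ and a light one at $(s_a,z_a)$. For investor 2 the light lump starts inside the heavy one and follows $b_2$. For investor 1 it is a leader and moves along $a_1$. This motion is clean because $a_1\le b_2<b_1$ on $[s^*,T]$.

\emph{Case $\Delta(s^*)=0$ and $s^*=s_b$.} Place a heavy lump at $(s_a,z_a)$ and a light one at $(s_b,z_b)$. For investor 1 the light lump follows $a_1$. For investor 2 it is a leader and moves along $b_2$. This motion is clean because $a_2<a_1\le b_2$ on $[s^*,T]$.

In every case, each heavy lump ends on the same side of $z$ for both investors. The light lump ends to the left of $z$ for investor 1 and to the right of $z$ for investor 2. By Lemma \ref{carry}, $\xi_1(T,z)<\xi_2(T,z)$ for small $\nu$. Fix such a $\nu$. Lemma \ref{approx} gives an economy in which the same strict inequality holds, so (ii) fails.

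\medskip
For the rest of the proof investor 1 is present biased. Then there is $s\in(0,T)$ with $\rho_2(s)<\rho_1(0)$. Also $\rho_1(0)\le\rho_2(0)$, because $h_1>h_2$. Choose $\delta>0$ so small that $\tau_*\triangleq s+\delta<T$ and
\begin{equation}\label{delta}
\rho_2(s+\eta)<\min(\rho_1(\eta),\rho_2(\eta))\quad(0\le\eta\le\delta),\qquad 3\bar\rho\delta<R_2(s)-R_1(s).
\end{equation}
In particular,
\begin{equation}\label{key}
h_2(\tau_*)>h_2(s)\,h_1(\delta).
\end{equation}
Both remaining constructions use the two dates $s_0=0$ and $s_1=s$.

\medskip
\emph{2. Failure of (iii).} Take $q_0=A1_{(0,\infty)}$ and $q_1=1$. By \eqref{key}, we can choose $A$ so large that the number $\ell$ defined by
$$e^{-\ell}=\frac{Ah_2(\tau_*)+h_2(\delta)}{Ah_2(s)+1}$$
satisfies $\ell<R_1(\delta)$. Since $e^{-\ell}$ is a mean of $h_2(\tau_*)/h_2(s)$ and $h_2(\delta)$, we have $|\ell|\le\bar\rho\delta$. Put $\beta_i=-R_i(s)$ and $z_*=\beta_2-\ell$. We show that
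\begin{equation}\label{limits}
\lim_{\nu\downarrow0}\xi_1(\tau_*,z_*)=A+e^{-\beta_2+\ell-R_1(\delta)}<A+e^{-\beta_2}\le\liminf_{\nu\downarrow0}\xi_2(\tau_*,z_*).
\end{equation}

Before $s$ there is a single lump. So, for investor $i$, the function $m_0(s,z)=(P_sq_0)(z-\beta_i)$ is nondecreasing and tends to $A1_{\{z>\beta_i\}}$ for $z\ne\beta_i$. Consequently $\xi_i(s,\cdot)$ converges locally uniformly to
$$\xi_i^0(z)\triangleq e^{-z}+A\min(1,e^{\beta_i-z}),$$
and is bounded by $Be^{-z}$. On $[s,\tau_*]$, the function $\xi_i$ solves \eqref{xipde} with $g=0$. It keeps a bound of this form, uniformly in $\nu\le1$.

\emph{Investor 1.} By \eqref{Q}, on $[s,\tau_*]$
$$\big|\partial_\tau\xi_1-\rho_1(\tau-s)\,\partial_z\xi_1-\nu(\partial_{zz}+\partial_z)\xi_1\big|\le Be^{-z}m_0 .$$
By \eqref{particle}, $m_0\to0$ in $L^1_{\rm loc}(-\infty,\beta_1-\bar\rho\delta)$, uniformly in time. Test against $\varphi(z+R_1(\tau-s)-R_1(\delta))$, with $\varphi$ smooth and compactly supported in $(-\infty,\beta_1-2\bar\rho\delta)$. This shows that on that half-line
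$$\xi_1(\tau_*,z)\to A+e^{-z-R_1(\delta)}$$
in distributions. By monotonicity, the convergence is also pointwise. The half-line contains $z_*$ by \eqref{delta}, which gives the first limit in \eqref{limits}.

\emph{Investor 2.} We first show, for fixed $\nu$, that $Q_2$ is nonincreasing in $z$ on $[s,\tau_*]$. The data at time $s$ are smooth with bounded derivatives. The arguments of Appendix A, Step 1, applied to \eqref{lumped} in the supremum norm, show that $m_0,m_1$ are bounded and Lipschitz in $z$, and that $\inf m_1>0$. Parabolic regularity then makes them smooth in $z$. Their ratio $\varrho=m_0/m_1$ solves
$$\varrho_\tau=\nu\varrho_{zz}+\Big(Q_2-\nu+2\nu\frac{\partial_zm_1}{m_1}\Big)\varrho_z ,$$
where the drift is bounded. A one dimensional diffusion preserves monotone functions, so $\varrho$ stays nondecreasing in $z$. Now $Q_2$ is the mean of $\rho_2(\tau)$ and $\rho_2(\tau-s)$ with weights $h_2(\tau)\varrho$ and $h_2(\tau-s)$. By \eqref{delta}, it is nonincreasing in $z$.

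Let $\Phi_\nu(z)$ be the value at $\eta=\delta$ of the solution of
$$y'(\eta)=Q_2(\tau_*-\eta,y(\eta)),\qquad y(0)=z .$$
The map $\Phi_\nu$ is nondecreasing and $1$-Lipschitz, and $|\Phi_\nu(z)-z|\le\bar\rho\delta$. Take a sequence $\nu\downarrow0$ that realizes the lower limit in \eqref{limits} and along which $\Phi_\nu\to\Phi$ locally uniformly.

Since the drift is nonincreasing, adding a continuous forcing path to the integral form of this differential equation moves its solution by at most twice the supremum of the path. Thus the variable $Z_s$ of Appendix A, started from $(\tau_*,z)$, tends to $\Phi(z)$ in probability under both measures. Its exponential moments are bounded.

Put
$$V(z)=-\E\Big[h_2(\delta)Z_s+h_2(\tau_*)\int_{-\infty}^{Z_s}m_0(s,\zeta)\,d\zeta\Big].$$
As in Appendix A,
$$V'=-M_2(\tau_*)=e^z\partial_z\xi_2(\tau_*),\qquad \xi_2(\tau_*,z)=\E^*\xi_2(s,Z_s).$$
In the limit, $\xi_2(\tau_*)\to\xi_2^0\circ\Phi$ and $V\to-h_2(\delta)\Phi-Ah_2(\tau_*)(\Phi-\beta_2)^+$. The identity $V'=e^z\partial_z\xi_2$ passes to the limit in distributions. Almost everywhere on $\{\Phi>\beta_2\}$ it reads
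$$\Phi'(z)\Big[h_2(\delta)+Ah_2(\tau_*)-e^{z-\Phi(z)}\big(1+Ah_2(s)\big)\Big]=0 .$$
So, almost everywhere on this set, $\Phi'(z)=0$ or $\Phi(z)=z+\ell$.

Suppose that $\Phi(z_*)>\beta_2$. Since $\Phi$ is Lipschitz and $\Phi(-\infty)=-\infty$, a set of points $z<z_*$ of positive measure would have $\Phi(z)>\beta_2$ and $\Phi'(z)>0$. At almost all of them $\Phi(z)=z+\ell<\beta_2$, a contradiction. Hence $\Phi(z_*)\le\beta_2$, and $\xi_2^0(\Phi(z_*))\ge A+e^{-\beta_2}$. This proves \eqref{limits}.

\emph{Date-independent utilities.} Fix $\nu$ so that $\xi_1(\tau_*,z_*)<\xi_2(\tau_*,z_*)$. With $\chi$ as in Appendix C, define a regular $U^N$, independent of $t$, by
$$I^N(e^y)=\int_y^\infty e^{-\zeta}\Big(\frac1N+N\chi(\zeta-Ns)\Big)d\zeta,$$
and take $r=N$. Then
$$q^N(\eta,z)=\frac1N+N\chi\big(z+N(\eta-s)\big),\qquad \eta>0 .$$
Define $\hat U^N$ by letting $q^N(0)$ be $1/N$ plus a mollification of $q_0$ at scale $1/N$. These economies approximate our data, with $\kappa=1$, $S_0^N=\{0\}$ and $S_1^N=[s-N^{-1/2},s+N^{-1/2}]$. By Lemma \ref{approx}, the strict inequality holds for large $N$, so (iii) fails.

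\medskip
\emph{3. Failure of (iv).} Fix any market. By \eqref{key}, there is $y$ with
$$h_2(s)<y<h_1(s),\qquad y\,h_1(\delta)<h_2(\tau_*).$$
For $\alpha>1$ let $\mathbf e(\tau,z)=e^{\alpha z+\nu(\alpha^2-\alpha)\tau}$. Take $q_0=y^\alpha\mathbf e(0,\cdot)$, $q_1=\mathbf e(s,\cdot)$ and $\kappa=\alpha+1$.

The lumped system has an explicit solution in which $m_0$ and $m_1$ are multiples of $\mathbf e$. Before $s$ we have $Q_i=\rho_i(\tau)$. After $s$, with
$$H_i(\tau)=\Big(\frac y{h_i(s)}\Big)^\alpha h_i(\tau)+h_i(\tau-s),$$
we have $Q_i=-H_i'/H_i$ and $M_i=\mathbf e\,H_i(s)^\alpha H_i(\tau)^{1-\alpha}$. At $\tau_*$, as $\alpha\to\infty$,
$$(M_1/\mathbf e)^{1/\alpha}\to\frac1{h_1(\delta)},\qquad (M_2/\mathbf e)^{1/\alpha}\to\frac y{h_2(\tau_*)} .$$
We may therefore fix $\alpha$ so that $M_2(\tau_*)<M_1(\tau_*)$.

Take an approximating sequence in the given market. Subtracting the equations \eqref{xipde} for the two investors gives
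$$(\xi_1^N-\xi_2^N)(\tau_*)=e^{-z}\int_0^{\tau_*}P_{\tau_*-\eta}\big(Q_2^NM_2^N-Q_1^NM_1^N\big)(\eta)\,d\eta .$$
Locally in $z$ we have $|P_\eta f|\le B\eta^{-1/2}\|f\|_E$. By Lemma \ref{approx}, the difference therefore converges locally uniformly to $\gamma e^{(\alpha-1)z}$ for some constant $\gamma$. Its derivative converges in $L^1_{\rm loc}$ to $e^{-z}(M_2-M_1)(\tau_*)$, which is negative. Since $\alpha>1$, it follows that $\gamma<0$. So \eqref{order} fails for large $N$, and (iv) fails. \done

\noindent{\bf F Proof of Theorem \ref{sharp}}

Lemma \ref{bound} gives the upper bound. The ratio equals $1$ at $t=T$, so we may assume that $D(T)>0$. Let $\tau^*=\inf\{s:\rho_2(s)<\rho_1(0)\}$, so that $\tau^*<T$.

Choose $s_1\in(\tau^*,T)$ and $\gamma\in(\rho_2(s_1),\rho_1(0))$. Divide $[s_1,T]$ into $n\ge2$ periods $[s_k,s_{k+1}]$ of length $\delta$, with $\delta$ so small that $\rho_1>\gamma$ on $[0,\delta]$. Then
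\begin{equation}\label{fast}
R_2(\eta)>R_1(\eta)>\gamma\eta,\qquad 0<\eta\le\delta .
\end{equation}
Put $b(\tau)=-R_2(s_1)-\gamma(\tau-s_1)$. Since $\rho_2$ is nonincreasing, for $\tau\ge s_1$
\begin{equation}\label{gap}
-R_1(\tau)>-R_2(\tau)\ge b(\tau)+(\gamma-\rho_2(s_1))(\tau-s_1).
\end{equation}
For small $w>0$, use the following lumps.
\begin{itemize}
\item At $s_0=0$, take $J_0=[-w,w]$.
\item At $s_1$, take $J_1=b(s_1)+[-w/2,w/2]$.
\item At $s_k$, for $2\le k\le n$, take $J_k=[-L_k,b(s_k)]$, where the $L_k$ are chosen successively large enough.
\end{itemize}
From lightest to heaviest, the order is $1,2,\dots,n,0$. In the period $[s_k,s_{k+1}]$, $k\ge1$, the groups are
$$\{0\},\ \{1,\dots,k\}\quad\text{for investor 1},\qquad \{0,1\},\ \{2,\dots,k\}\quad\text{for investor 2},$$
where the last group is absent if $k=1$.

We check that both motions are clean. For investor 2, lump 1 starts at the center of $J_0(s_1)$. For investor 1, the center of lump 1 is at most $b(\tau)$ on $[s_1,s_2]$, so it stays away from $J_0(\tau)$ by \eqref{gap}. At $s_2$ it lies in the interior of $J_2$ by \eqref{fast}, if $w$ is small.

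Now let $k\ge2$. For either investor, \eqref{fast} shows that the right end of $J_k(\tau)$ is less than $b(\tau)$ on $(s_k,s_{k+1}]$. Hence $J_k(s_{k+1})$ lies in the interior of $J_{k+1}$ when $k<n$. By \eqref{gap}, $J_k(\tau)$ stays to the left of $J_0(\tau)$ if $2w<(\gamma-\rho_2(s_1))\delta$.

Put $z_-=b(T)$ and $z_+=-R_2(T)-2w$. Lemma \ref{carry} gives, up to negligible errors,
$$\xi_1(T,z_-)=x_0,\qquad \xi_2(T,z_+)=x_0+x_1 .$$
So $\xi_1(T,z_-)<\xi_2(T,z_+)$ for small $\nu$. By Lemma \ref{approx}, this inequality also holds in some economy. Choose $x$ so that $e^{rT}x$ lies strictly between the two numbers. By \eqref{inverse},
$$\log\frac{U'(0,C_2(0,x))}{U'(0,C_1(0,x))}>z_+-z_-=\int_{s_1}^T(\gamma-\rho_2(s))\,ds-2w .$$
Let $w\downarrow0$, then $\gamma\uparrow\rho_1(0)$, and then $s_1\downarrow\tau^*$. The right side tends to $D(T)$. \done

\noindent{\bf G Proof of Theorem \ref{power}}

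\emph{Part (a).} For $p=0$, equation \eqref{crra} reads $1/c=\int_0^\tau h+h(\tau)$, and the claim is immediate. Let $0<p<1$. Fix $\tau$, and for $0\le s\le\tau$ put
$$\psi(s)=\int_0^sk_1(\tau-\eta)\,c_1(\eta)^pe^{-p\int_\eta^sc_1}\,d\eta+k_1(\tau)\,e^{-p\int_0^sc_1}.$$
Then $\psi(0)=k_1(\tau)$, $\psi(\tau)=\lambda_1(\tau)$ and $\psi'=k_1(\tau-s)c_1^p-pc_1\psi$. Decreasing impatience gives $k_1(a+b)\ge k_1(a)k_1(b)$, and hence
$$\psi(s)\ge k_1(\tau-s)\,\lambda_1(s).$$
Integrate the derivative of $\psi(s)e^{-p\int_s^\tau c_2}$ over $[0,\tau]$, and compare with \eqref{crra} for investor 2. Using first $k_2\le k_1$ and then $c_2^p-c_1^p\le p\lambda_1(c_2-c_1)$, we get
\begin{align*}
(\lambda_2-\lambda_1)(\tau)&\le\int_0^\tau e^{-p\int_s^\tau c_2}\big[k_1(\tau-s)(c_2^p-c_1^p)-p(c_2-c_1)\psi\big]\,ds\\
&\le p\int_0^\tau e^{-p\int_s^\tau c_2}\big[\psi-k_1(\tau-s)\lambda_1\big](c_1-c_2)\,ds\\
&\le B\int_0^\tau(\lambda_2-\lambda_1)^+\,ds .
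\end{align*}
Gronwall's inequality gives $\lambda_2\le\lambda_1$, that is, $c_1\le c_2$.

For the converse, insert $\xi=g/c$ in \eqref{xipde}. This gives
$$\frac{c'}c=\frac{Q-K}{1-p}-c,\qquad c(0)=1,$$
so $c(\tau)\le e^{-(K-\bar\rho)\tau/(1-p)}$. As $r\to\infty$ we have $K\to\infty$, and \eqref{crra} shows that $e^{-K\tau}\lambda(\tau)\to h(\tau)$. Thus $\lambda_1\ge\lambda_2$ in every market implies $h_1\ge h_2$.

\medskip
\emph{Part (b).} Put $\pi=-p>0$, $w=e^{\int_0^\tau c}$ and $\phi=w'$. Multiplying \eqref{crra} by $w^p$ turns it into $\phi=\mathcal T_k\phi$, where
$$(\mathcal T_k\phi)(\tau)\triangleq\left[\frac{1+\int_0^\tau\phi}{k(\tau)+\int_0^\tau k(\tau-s)\,\phi(s)^{-\pi}\,ds}\right]^{1/(1+\pi)} .$$
This expression increases with $\phi$ and decreases with $k$. For positive continuous $\phi$ and $\tilde\phi$,
$$(\mathcal T_k\tilde\phi-\mathcal T_k\phi)(\tau)\le B\int_0^\tau(\tilde\phi-\phi)^+ .$$
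By Gronwall's inequality, a subsolution lies below the solution and a supersolution lies above it. If $k_1\ge k_2$, then $\phi_1\le\mathcal T_{k_2}\phi_1$. Hence $\phi_1\le\phi_2$ and $w_1\le w_2$.

\medskip
\emph{Part (c).} Let $h=e^{-L\mathcal R}$ with $\mathcal R(s)=\log(1+s/a)$. Put
$$\alpha_0=\frac1{(1+\pi)a},\qquad \Omega_L(\tau)=\frac1L\int_0^\tau c=\frac1L\log w(\tau).$$
Let $u_*>0$ solve $\log(1+u_*)=\pi u_*/(1+\pi)$. By concavity, $\mathcal R(s)\ge\pi\alpha_0s$ on $[0,au_*]$, with equality at $au_*$. Suppose that $au_*\le T$. We claim that, as $L\to\infty$,
\begin{equation}\label{asym}
\Omega_L(\tau)\to\alpha_0\tau\quad(\tau\le au_*),\qquad \limsup\Omega_L(\tau)\le\mathcal R(\tau)/\pi\quad(\tau\le T).
\end{equation}
The equation gives $(w')^{1+\pi}\le w/k$. Hence $(w^{\pi/(1+\pi)})'\le Be^{L\mathcal R/(1+\pi)}$, and the second statement follows by integration.

For the first statement, note that $e^{\beta\tau}$ is a subsolution if
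\begin{equation}\label{sub}
\int_0^\tau k(s)e^{\pi\beta s}\,ds+k(\tau)e^{\pi\beta\tau}\le\int_0^\tau e^{-\beta s}\,ds+e^{-\beta\tau},
\end{equation}
and a supersolution if the reverse inequality holds. For $\beta=\alpha_0L+|K|$ the reverse inequality holds term by term. So $\limsup\Omega_L(\tau)\le\alpha_0\tau$.

Now take $\beta=\alpha L$ with $0<\alpha<\alpha_0$. The function $\mathcal R(s)-\pi\alpha s$ has slope greater than $\alpha_0$ at $0$, and it is positive on $(0,au_*]$. Since $K<0$, there are $\tau_0,\eta>0$ such that
$$k(s)e^{\pi\beta s}\le e^{-\alpha_0Ls}\ \text{ on }[0,\tau_0],\qquad k(s)e^{\pi\beta s}\le e^{-\eta L}\ \text{ on }[\tau_0,au_*].$$
For $\tau\le\tau_0$, inequality \eqref{sub} holds term by term. For $\tau_0\le\tau\le au_*$, its left side is at most $1/(\alpha_0L)+(T+1)e^{-\eta L}$. Its right side is at least $1/(\alpha L)$ once $\alpha L\ge1$. So \eqref{sub} holds on $[0,au_*]$ for large $L$, and $\liminf\Omega_L(\tau)\ge\alpha\tau$ there. This proves \eqref{asym}.

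Take $a_2<a_1\le T/u_*$, and consider the interval $[a_2u_*,a_1u_*]$. By \eqref{asym}, the mean of $c_1/L$ over it tends to $1/((1+\pi)a_1)$. For investor 2, $\Omega_L$ tends to $\mathcal R_2/\pi$ at the left end, and its upper limit is at most $\mathcal R_2/\pi$ at the right end. By concavity, the upper limit of the mean of $c_2/L$ is at most
$$\frac{\mathcal R_2'(a_2u_*)}\pi=\frac1{\pi a_2(1+u_*)} .$$
Finally,
$$\frac1{1+u_*}<\frac{\log(1+u_*)}{u_*}=\frac\pi{1+\pi}.$$
If $a_2$ is close enough to $a_1$ and $L$ is then large enough, the mean of $c_2$ is therefore smaller than the mean of $c_1$. By continuity, $c_1>c_2$ on a subinterval. The rates $\rho_i(s)=L/(a_i+s)$ satisfy $\rho_1<\rho_2$, as required. \done

\end{document}
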